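# The Optimal Approximation Factor for α-Fair Online Job Scheduling with α > 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online job scheduling against an unrestricted adversary, with the $\alpha$-fair objective and the best static allocation as the benchmark. Sinha et al. (2023) obtained a constant approximation factor for $\alpha<1$ and asked whether a similar policy exists for $\alpha>1$. We show that it does not, and we determine the best possible factor. With rewards in $[\delta,1]$ and many machines, this factor is asymptotic, as $\delta\to0$, to
$$\Big(\frac{\alpha-1}{2\alpha-1}\Big)^{2-1/\alpha}\alpha^{-\frac{2\alpha-1}{\alpha-1}}\;\delta^{-(1-1/\alpha)}$$
for every finite $\alpha>1$, and to $1/(\delta\ln^2(1/\delta))$ for max-min fairness. One threshold policy, which does not know $\alpha$, attains all of these values at once. More generally, we find the sharp asymptotics for every number $m$ of machines, and the optimal factor up to an absolute constant for all $(\alpha,m,\delta)$. The lower bounds hold even for randomized policies that see each reward vector before acting.

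## 1 Introduction

The *$\alpha$-fair* utilities are a standard scale for trading efficiency against equity [11]. The scale runs from total reward ($\alpha=0$), through proportional fairness ($\alpha=1$), to max-min fairness ($\alpha=\infty$). As an example, consider a base station that divides each time slot among $m$ users whose channel rates vary unpredictably between $\delta$ and $1$. An operator who cares mostly about the worst-served users will choose $\alpha>1$. In hindsight, the best fixed schedule then gives extra time to the users with the weakest channels. An online scheduler may learn who these users are only when it is too late to compensate them.

Sinha, Joshi, Bhattacharjee, Musco and Hajiesmaili [13] studied this *online job scheduling* problem as an instance of no-regret fair resource allocation (NOFRA). For $\alpha<1$, their Online Proportional Fair (OPF) policy has sublinear $(1-\alpha)^{-(1-\alpha)}$-approximate regret. In units of reward, it loses at most a factor $1/(1-\alpha)$, whatever the values of $m$ and $\delta$. They left the regime $\alpha>1$ of the scheduling problem open. That regime is the subject of this paper.

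**On the hardness of the regime $\alpha>1$:** When $\alpha>1$, the benchmark's share for one machine increases as the *other* machines become faster. The adversary can therefore raise a machine's entitlement to past rounds without changing any of its rewards. The policy has one defence: the others need time to pull ahead, and meanwhile a slow machine can still earn at rate $\delta$. Our adversary weakens this defence by speeding the machines up one at a time, so that those which will remain slow stay hidden among many candidates.

**Related work:** The scheduling model is due to Even-Dar et al. [4], who achieved vanishing regret for norms of machine *loads*. Later work gave other algorithms and rates for that cost problem [8, 9]. Mannor et al. [10] showed that best-in-hindsight targets are not achievable in general. For $\alpha>1$, the closest result is by Si Salem et al. [12], who ruled out vanishing $\alpha$-fair regret for every $\alpha>0$ over a general class of utilities. Their theorem does not quantify the approximation factor. We know of no earlier growing lower bound for scheduling against the static benchmark.

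In online $p$-mean welfare maximization, where $p=1-\alpha$, Barman et al. [3] and Huang et al. [5] obtained ratios polynomial in the number of agents for $p<0$. Their model has normalized valuations and a benchmark that allocates each item separately. Their lower bounds therefore do not transfer to our weaker benchmark.

Two of our ingredients have clear precedents. Reserving part of each item for an equal split, and directing the rest to agents who are behind, is a design used in [2, 3]. Nested adversarial instances go back to Karp et al. [7], and Banerjee et al. [1] recently showed that they are the worst case for water-filling.

**Our contributions:** Let $\rho^*$ be the optimal factor in units of reward, and let $L=\ln(1/\delta)$ and $s=1-1/\alpha$.

- For each $\alpha\in(1,\infty]$, we determine $\rho^*$ up to a factor $1+o(1)$ as $\delta\to0$, uniformly in $m$ (Theorems 1(a) and 2(a)).
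- We give a policy, Threshold Equal Share (TES), that takes $O(m)$ time per round and does not use $\alpha$. When $m\ge1/\delta$, it attains the sharp constant for every $\alpha>1$.
- We determine $\rho^*$ up to an absolute constant for all parameters, using a version of TES that does not know the horizon (Theorems 1(b) and 2(b)). For $L\ge2$, the answer is the minimum of $m$ and the following quantity.

| Range of $\alpha$ | Optimal factor with many machines |
|---|---|
| $\alpha-1\le 1/L$ | $1$ |
| $1/L\le\alpha-1\le 1/\sqrt L$ | $\delta^{-s}/((\alpha-1)L)$ |
| $1/\sqrt L\le\alpha-1\le1$ | $(\alpha-1)\,\delta^{-s}$ |
| $2\le\alpha\le L$ | $\delta^{-s}/\alpha^2$ |
| $L\le\alpha\le\infty$ | $1/(\delta L^2)$ |

- We show that $\rho^*>1$ for every $\alpha>1$, $m\ge2$ and $\delta<1$ (Theorem 2(c)). In contrast, $\rho^*=1$ at $\alpha=1$.

## 2 Problem Formulation

There are $m\ge2$ machines and $T$ rounds. On round $t$, the policy chooses a probability vector $y(t)$ over the machines. A reward vector $x(t)$ is then revealed, and machine $i$ earns $x_i(t)y_i(t)$. Let $R_i$ be its total reward. We make the same assumption as [13, Example 2.2].

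**Assumption 1.** For a known $\delta\in(0,1)$, we have $\delta\le x_i(t)\le1$ for all $i,t$.

We use the normalized quantities
$$X_i=\frac1T\sum_{t=1}^Tx_i(t),\qquad U_i=\frac mT R_i .$$
The *equal split* $y_i(t)=1/m$ gives $U=X$. For $c>0$, define
$$M_c(v)=\Big(\frac1m\sum_i v_i^{-c}\Big)^{-1/c},\qquad M_\infty(v)=\min_iv_i .$$
These means are concave, monotone and positively homogeneous. Throughout,
$$r=\alpha-1,\qquad s=\frac{\alpha-1}{\alpha},\qquad \gamma=\frac{\alpha-1}{2\alpha-1},\qquad L=\ln\frac1\delta ,$$
with $(r,s,\gamma)=(\infty,1,\frac12)$ when $\alpha=\infty$. We often use the identities $1/s=1+1/r$, $1/\gamma=1+1/s$ and $s(1-\gamma)=\gamma$.

The $\alpha$-fair utility $\sum_i\phi(R_i)$, where $\phi(R)=R^{1-\alpha}/(1-\alpha)$, is an increasing function of $M_r(U)$. Let $U^*$ be the normalized reward vector of the best fixed allocation $y^*$ in hindsight. The *approximation factor* of a policy is
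$$\limsup_{T\to\infty}\ \sup_{x(1),\dots,x(T)}\ \frac{M_r(U^*)}{\mathbb E\,M_r(U)} .$$
Its infimum over all policies, which may be randomized and may know $T$, is $\rho^*=\rho^*(\alpha,m,\delta)$.

**Remark 1:** The $c$-regret of [13] is $\sum_i\phi(R_i^*)-c\sum_i\phi(R_i)$. As noted there, a sublinear bound says nothing when $\alpha>1$. The meaningful requirement is regret at most $o(T^{1-\alpha})$, since the benchmark utility has order $T^{1-\alpha}$. A deterministic policy meets this requirement with $c=\rho^{1-\alpha}$ exactly when its factor is at most $\rho$.

**Remark 2:** It suffices to prove lower bounds for deterministic policies (cf. [6]). Replacing each $y(t)$ by its expectation gives a deterministic policy, and $\mathbb EM_r(U)\le M_r(\mathbb EU)$ by concavity. An adversary that adapts to this deterministic policy produces a fixed reward sequence.

### 2.1 Examples

**Example 2.1 (Proportional fairness).** At the boundary $\alpha=1$, a fixed allocation has utility $\sum_i\ln(TX_i)+\sum_i\ln y_i$. The equal split is therefore the best fixed allocation on every sequence.

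**Example 2.2 (Delay fairness).** At $\alpha=2$, the goal is to minimize $\sum_i1/R_i$. This is proportional to the total time needed to send one file to each user at that user's average throughput. Here $s=1/2$ and $\gamma=1/3$.

**Example 2.3 (Max-min fairness).** At $\alpha=\infty$, the benchmark equalizes the rewards, and each $U_i^*$ is the harmonic mean of $X$.

## 3 Designing an optimal policy for $\alpha>1$

Our bounds involve two functions of $(\alpha,m,\delta)$. Let $\kappa=2\alpha-1$ for finite $\alpha$, and $\kappa=L$ for $\alpha=\infty$. Define
$$\Phi=\max_{k\in\{1,\dots,m\}}\ \frac mk\left(1+\kappa\Big(\frac{m\delta^s}{k}\Big)^{1-\gamma}\right)^{-1/\gamma},\tag{1}$$
$$\Psi=\min\Big\{m,\frac{\delta^{-s}}{\Lambda}\Big\},\qquad\text{where }\ \Lambda=1+\min\{rL,1/r\}+\min\{\alpha,L\}^2 .\tag{2}$$
The integer $k$ will be the number of machines that the adversary keeps slow until the end. For $\alpha=\infty$, Eq. (1) simplifies to $\Phi=(m^{-1/2}+L\sqrt\delta)^{-2}$.

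### 3.1 Reducing the problem to a machine-by-machine comparison

Let $D=\frac1m\sum_iX_i^{-s}$, and note that $D\ge1$.

**Lemma 1.** *The best fixed allocation satisfies*
$$y_i^*=\frac{X_i^{-s}}{mD},\qquad U_i^*=\frac{X_i^{1-s}}{D},\qquad M_r(U^*)=M_s(X)=D^{-1/s}.$$
*For every positive vector $U$,*
$$\frac{M_r(U^*)}{M_r(U)}=\Big(\sum_iy_i^*\,(U_i^*/U_i)^r\Big)^{1/r},\tag{3}$$
*where the right side means $\max_iU_i^*/U_i$ if $r=\infty$. In particular, the equal split has factor at most $\min\{m,\delta^{-s}\}$.*

The benchmark is computed by Hölder's inequality, as in [13] for $\alpha<1$. See Appendix 6.1.

### 3.2 The Threshold Equal Share policy and its analysis

> **Algorithm 1: Threshold Equal Share (TES)**
>
> **Parameters:** Set $b=\delta e^{\sqrt L}$. The *known-horizon* version uses $H_t=T$ and $\eta=\min\{1,1/L\}$. The *anytime* version uses $H_t=t$ and $\eta=1/2$.
>
> **For each** round $t$:
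> 1. Let $P_t=\{i:\sum_{t'<t}x_i(t')\le bH_t\}$.
> 2. If $P_t$ is empty, play the equal split.
> 3. Otherwise, play $y_i(t)=\eta/m+(1-\eta)\mathbf 1\{i\in P_t\}/|P_t|$.

The set $P_t$ contains the machines that may still finish far behind the others. To analyze the policy, let $F(v)=\frac1m|\{j:X_j\le v\}|$ be the final distribution of average rates, and define
$$z=\int_{2b}^\infty\Big(\frac1{F(v)}-1\Big)dv,\qquad J=s\int_{2b}^\infty \frac{F(v)}{v^{1+s}}\,dv=\frac1m\sum_j\max\{X_j,2b\}^{-s}.$$

**Lemma 2.** *Both versions of TES give $U_i\ge\eta X_i$ for all $i$. Moreover, if $b\le1/4$ and $T\ge1/b$, then:*

*(a) the known-horizon version gives $U_i\ge X_i+(1-\eta)\delta z$ whenever $X_i\le b$;*

*(b) the anytime version gives $U_i\ge\frac12\big(X_i+\delta\int_{2b}^{1/2}dv/F(v)\big)$ whenever $X_i\le b/2$.*

Thus $z$ measures the extra reward of a slow machine, while $J\le D$ limits the benchmark. The next lemma says that the adversary cannot make both small. Here and below, $o(1)$ refers to $\delta\to0$ with $\alpha$ fixed, uniformly in $m$ and the reward sequence.

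**Lemma 3.** *If $F(2b)>0$ and $J\le L^4$, then $z^\gamma J^{1-\gamma}\ge(1-o(1))\kappa$.*

We also need to show that the adversary gains nothing by making the slow machines unequal. This reduces to the following inequality.

**Lemma 4.** *Let $1<\alpha<\infty$ and $A>0$. Every $\theta\in\mathbb R_+^n$ with $\sum_i\theta_i^s=1$ satisfies*
$$\sum_i\theta_i^\gamma+A\Big(\sum_i\theta_i\Big)^\gamma\ \ge\ \min_{k\in\{1,\dots,n\}}k^\gamma\big(1+Ak^{\gamma-1}\big).$$

**Theorem 1 (Approximation factor of TES).**

*(a) Fix $\alpha\in(1,\infty]$. If $m\ge\delta^{-s}L^{-3}$, then known-horizon TES has factor at most $(1+o(1))\Phi$. For smaller $m$, the equal split has this guarantee.*

*(b) There is an absolute constant $C$ such that anytime TES has factor at most $C\Psi$ for all $\alpha\in(1,\infty]$, $m\ge2$ and $\delta\in(0,1)$.*

**Proof outline:** For part (a), the reserved share $\eta$ makes all but the slowest machines negligible in (3). Lemma 2 gives the slowest machines a common bonus. Hölder's inequality and Lemma 3 then reduce their contribution to the expression in Lemma 4. Part (b) combines a cruder form of this trade-off with a bound on the equal split near $\alpha=1$. See Appendices 6.2–6.5.

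### 3.3 A matching converse

Let $w_j=\frac{m}{j(j-1)}$ for $2\le j\le m$.

**Lemma 5.** *Fix $1\le k<m$ and $0<\tau_{k+1}\le\dots\le\tau_m\le1$. For every deterministic policy, even one that sees $x(t)$ before choosing $y(t)$, there is a $\{\delta,1\}$-valued reward sequence such that, after relabelling the machines,*
$$X_i=\delta\quad(i\le k),\qquad X_j=\delta+(1-\delta)\frac{\lfloor\tau_jT\rfloor}{T}\quad(j>k),\qquad \frac1k\sum_{i\le k}U_i\le\delta\Big(1+\sum_{j>k}w_j\tau_j\Big).$$

**Theorem 2 (Lower bound on the approximation factor).** *The following hold for all $\alpha\in(1,\infty]$, $m\ge2$ and $\delta\in(0,1)$, even if policies see $x(t)$ before choosing $y(t)$.*

*(a) If $\alpha<\infty$, then $\rho^*\ge\Phi$. If $\alpha=\infty$, then $\rho^*\ge(m^{-1/2}+(L+2)\sqrt\delta)^{-2}$.*

*(b) $\rho^*\ge\Psi/648$.*

*(c) $\rho^*>1$.*

**Proof outline:** All machines start at rate $\delta$. The adversary repeatedly takes the slow machine that has earned the most and raises its rate to $1$ permanently. Early promotions help the benchmark, but they also let the policy concentrate on fewer machines. For part (a), we choose the promotion times to give equality in Hölder's inequality. See Appendices 6.6 and 6.7.

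Combining the two theorems gives our main result.

**Corollary 1.** *We have $\rho^*=\Theta(\Psi)$ with absolute constants. For each fixed $\alpha\in(1,\infty]$, we have $\rho^*=(1+o(1))\Phi$ as $\delta\to0$, uniformly in $m$.*

**Remarks:**

1. For finite $\alpha$, write $\Phi=\delta^{-s}\max_k\psi(m\delta^s/k)$, where $\psi(v)=v(1+\kappa v^{1-\gamma})^{-1/\gamma}$. Logarithmic differentiation shows that $\psi$ increases until $\kappa v^{1-\gamma}=r$, that is, until $v=\gamma^{1+s}$, and strictly decreases afterwards. Hence, as $\delta\to0$,
$$\rho^*\sim\begin{cases}m&\text{if }m\delta^s\to0,\\[2pt] \gamma^{1+s}\alpha^{-1/\gamma}\,\delta^{-s}&\text{if }m\delta^s\to\infty.\end{cases}$$
The second case is the formula in the abstract.

2. No factor depending only on $\alpha$ is achievable for any $\alpha>1$. This answers the question of [13] in the negative. The same obstruction applies to the general NOFRA problem, which contains scheduling.

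3. For each finite $\alpha>1$, no policy improves on the equal split by more than a constant depending on $\alpha$. Max-min fairness is different. With many machines, the equal split loses a factor of about $1/\delta$, and the best possible improvement is asymptotically $\ln^2(1/\delta)$.

## 4 Randomized integral allocations

Suppose that each job must go to a single machine, which we sample from $y(t)$. Let $\mathsf R_i$ be the realized reward. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$,
$$\mathsf R_i\ge R_i-\sqrt{T\ln(mT)/2}\qquad\text{for all } i .$$
Under TES, $R_i\ge\eta\delta T/m$. The relative loss therefore vanishes as $T\to\infty$, and Theorem 1 continues to hold. Theorem 2 covers integral policies by Remark 2. Thus Corollary 1 also holds for randomized integral scheduling.

## 5 Conclusion and open problems

We have determined how far the guarantees of [13] extend beyond proportional fairness in online job scheduling. For $\alpha>1$ and many machines, the optimal factor is polynomial in $1/\delta$, and a threshold rule attains its leading constant.

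Two questions remain. Our sharp upper bound uses the horizon, and for anytime policies we know the optimal factor only up to an absolute constant. Also, the exact value of $\rho^*$ for a fixed $\delta$ is open, even with two machines.

## 6 Appendix

### 6.1 Proof of Lemma 1

A fixed allocation $y$ gives $U_i=my_iX_i$. For finite $\alpha$, Hölder's inequality and the identity $s/(1-s)=r$ give
$$D=\frac1m\sum_i(my_i)^sU_i^{-s}\le\Big(\frac1m\sum_iU_i^{-r}\Big)^{1-s}=M_r(U)^{-s}.$$
For $\alpha=\infty$, we have $D=\sum_iy_i/U_i\le1/\min_iU_i$. In both cases, the stated $y^*$ gives equality.

For finite $\alpha$, Eq. (3) follows from $y_i^*(U_i^*)^r=1/(mD^\alpha)$ and $M_r(U^*)^r=D^{-\alpha}$. For $\alpha=\infty$, it holds because all $U_i^*$ are equal. Finally, the equal split has $U_i^*/U_i=my_i^*\le\min\{m,\delta^{-s}\}$. ∎

### 6.2 Proof of Lemma 2

The first claim follows from $y_i(t)\ge\eta/m$.

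If $j\in P_t$, then $TX_j\le bT+(T-t+1)$. Since $1/T\le b$, we obtain
$$\frac{|P_t|}m\le F(v)\quad\text{for all }v\in I_t:=\Big[2b+\frac{T-t}T,\ 2b+\frac{T-t+1}T\Big).\tag{4}$$
The intervals $I_t$ have length $1/T$ and partition $[2b,2b+1)$.

(a) If $X_i\le b$, then $i\in P_t$ on every round, so $my_i(t)=1+(1-\eta)(m/|P_t|-1)$. Since $x_i(t)\ge\delta$,
$$U_i\ge X_i+\frac{(1-\eta)\delta}{T}\sum_t\Big(\frac m{|P_t|}-1\Big).$$
Now apply (4), noting that $F(v)=1$ for $v\ge1$.

(b) If $X_i\le b/2$, then $i\in P_t$ for all $t\ge T/2$. The corresponding intervals $I_t$ cover $[2b,1/2]$. The reserved share contributes $X_i/2$, and (4) bounds the remaining contribution as in part (a). ∎

### 6.3 Proof of Lemma 3

**Case I: $\alpha<\infty$.** Let $\tau=(\kappa/J)^{1/s}$. Since $\tau\ge L^{-4/s}$, we have $2b/\tau=o(1)$. Put $g(v)=(\tau/v)^{1+s}$. For $f\in(0,1]$,
$$\frac1f-1+fg\ \ge\ \begin{cases}2\sqrt g-1&\text{always},\\ g&\text{if }g\le1.\end{cases}$$
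Take $f=F(v)$. Integrate the first bound over $[2b,\tau]$ and the second over $[\tau,\infty)$. Since $(1+s)/2=1-1/(2\alpha)$, this gives
$$z+\frac{\tau^{1+s}J}{s}\ \ge\ 4\alpha\tau\Big(1-(2b/\tau)^{1/(2\alpha)}\Big)-\tau+\frac\tau s .$$
We have $\tau^sJ=\kappa$ and $4\alpha-1+(1-\kappa)/s=\kappa$. Hence $z\ge(\kappa-o(1))\tau$, so $z^sJ\ge(1-o(1))\kappa^{1+s}$. Raising this to the power $1-\gamma=1/(1+s)$ proves the claim.

**Case II: $\alpha=\infty$.** The Cauchy–Schwarz inequality on $[2b,L^{-3}]$ gives
$$(z+L^{-3})J\ \ge\ \int_{2b}^{L^{-3}}\frac{dv}{F(v)}\int_{2b}^{L^{-3}}\frac{F(v)}{v^2}\,dv\ \ge\ \ln^2\frac1{2bL^3}=(1-o(1))L^2 .$$
Since $L^{-3}J\le L$, we get $zJ\ge(1-o(1))L^2$. ∎

### 6.4 Proof of Lemma 4

Write $N_c=\sum_i\theta_i^c$ and $f=N_\gamma+AN_1^\gamma$. By compactness, $f$ has a minimizer on $\{N_s=1\}$. If this minimizer has $k$ positive coordinates and they are all equal, then $f=k^\gamma(1+Ak^{\gamma-1})$. It therefore suffices to rule out unequal positive coordinates.

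*Step 1: the form of an unequal minimizer.* In the variables $\pi_i=\theta_i^s$, the constraint is linear, and
$$\frac{\partial f}{\partial\pi_i}=\frac\gamma s\,\chi(\theta_i),\qquad \chi(u)=u^{\gamma-s}+AN_1^{\gamma-1}u^{1-s}.$$
So $\chi$ takes the same value at all positive coordinates. Since $\chi$ is strictly convex in $\ln u$, there are at most two distinct positive coordinates.

Suppose that there are two, $u<u'$. Then $\chi'(u)<0$. If two coordinates were equal to $u$, changing their $\pi$-values by $+t$ and $-t$ would give $f$ a negative second derivative at $t=0$. Hence exactly one coordinate equals $u$, and some number $k\ge1$ of coordinates equal $u'$.

*Step 2: an improving perturbation.* Replace $u$ by $ue^t$, and let $G(t)=\ln f-\frac\gamma s\ln N_s$. This is the logarithm of the objective after rescaling to $N_s=1$. Thus $G'(0)=0$ and $G''(0)\ge0$.

At $t=0$, put $p_c=u^c/N_c$ and $\lambda=AN_1^\gamma/f$. The equation $G'(0)=0$ reads
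$$p_s=(1-\lambda)p_\gamma+\lambda p_1.\tag{5}$$
Differentiating again, and using (5) and $s-\gamma=s^2(1-\gamma)$, we get
$$G''(0)=\gamma(1-\gamma)\big[\lambda p_1(1-p_1)-s^2p_s(1-p_s)\big].$$
Let $d=\ln(u'/u)>0$ and $q_c=p_c/(1-p_c)=e^{-cd}/k$. Then $q_1<q_s<q_\gamma<1$. Solving (5) for $\lambda$ gives
$$\frac{\lambda p_1(1-p_1)}{p_s(1-p_s)}=\frac{q_\gamma-q_s}{q_\gamma-q_1}\cdot\frac{q_1(1+q_s)}{q_s(1+q_1)}=\frac{\sinh((s-\gamma)d/2)}{\sinh((1-\gamma)d/2)}\cdot\frac{\sqrt{q_1}/(1+q_1)}{\sqrt{q_s}/(1+q_s)} .$$
In the last expression, the first factor is at most $(s-\gamma)/(1-\gamma)=s^2$, by convexity of $\sinh$ on $[0,\infty)$. The second is less than $1$, because $\sqrt q/(1+q)$ increases on $(0,1)$. Hence $G''(0)<0$, a contradiction. ∎

### 6.5 Proof of Theorem 1

Throughout, let $T\ge1/b$.

**Part (a).** If $m<\delta^{-s}L^{-3}$, the term $k=1$ in (1) is $(1-o(1))m$, and Lemma 1 proves the claim.

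Now let $m\ge\delta^{-s}L^{-3}$. For finite $\alpha$, the choice $k=\lceil m\delta^s\rceil$ gives $\Phi\ge\frac12(1+\kappa)^{-1/\gamma}\min\{m,\delta^{-s}\}$. For $\alpha=\infty$, we have $\Phi\ge\frac14\min\{m,\delta^{-1}L^{-2}\}$. In both cases,
$$\delta^{-s}L^{-4}=o(\Phi).\tag{6}$$

Let $V=\{i:X_i\le b/L\}$. For $i\notin V$, Lemmas 1 and 2 and Eq. (6) give
$$\frac{U_i^*}{U_i}\le\frac{1}{\eta X_i^s}\le\delta^{-s}L^{1+s}e^{-s\sqrt L}=o(\Phi).$$
These machines are therefore negligible in (3), and we may assume that $V$ is nonempty.

If $J>L^4$, then each $i\in V$ has $U_i\ge X_i$ by Lemma 2(a), so $U_i^*/U_i\le\delta^{-s}/D\le\delta^{-s}/J=o(\Phi)$. We may thus assume that $J\le L^4$, so Lemma 3 applies.

For $i\in V$, we have $(2b)^{-s}\le L^{-s}X_i^{-s}$. Comparing the sums that define $D$ and $J$ gives
$$mD\ge(1-L^{-s})\Big(\sum_{i\in V}X_i^{-s}+mJ\Big).\tag{7}$$

*Case I: $\alpha=\infty$.* For $i\in V$, Lemma 2(a), Eq. (7), the Cauchy–Schwarz inequality and Lemma 3 give
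$$\frac{U_i}{U_i^*}=U_iD\ge(1-o(1))(X_i+\delta z)\Big(\frac1{mX_i}+J\Big)\ge(1-o(1))\big(m^{-1/2}+L\sqrt\delta\big)^2 .$$
The right side is $(1-o(1))/\Phi$, as required.

*Case II: $\alpha<\infty$.* Define $W=(\sum_{i\in V}U_i^{-r})^{-1/r}$, and let $\theta_i=(W/U_i)^\alpha$ for $i\in V$. Then $\sum_V\theta_i^s=1$, and Lemma 2(a) gives
$$W=\sum_V\theta_iU_i\ge(1-\eta)\Big(\sum_V\theta_iX_i+\delta z\sum_V\theta_i\Big).$$
Combine this with (7) by Hölder's inequality. The powers of $X_i$ cancel because $s(1-\gamma)=\gamma$, leaving
$$W^\gamma(mD)^{1-\gamma}\ge(1-o(1))\Big[\sum_V\theta_i^\gamma+(m\delta^s)^{1-\gamma}z^\gamma J^{1-\gamma}\Big(\sum_V\theta_i\Big)^\gamma\Big].$$
Apply Lemma 3, and then Lemma 4 with $A=\kappa(m\delta^s)^{1-\gamma}$. Raising the result to the power $1/\gamma$ gives
$$W(mD)^{1/s}\ge(1-o(1))\,m/\Phi .$$
Consequently,
$$\sum_{i\in V}y_i^*(U_i^*/U_i)^r=\frac{1}{mD^\alpha W^r}=\Big(\frac{m}{W(mD)^{1/s}}\Big)^r\le(1+o(1))\Phi^r .$$
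Eq. (3) completes part (a).

**Part (b).** The anytime version has $U\ge X/2$. Its factor is therefore at most twice that of the equal split, and so at most $2\min\{m,\delta^{-s}\}$. It remains to treat the two nonconstant terms of $\Lambda$ separately.

*The term $\min\{rL,1/r\}$.* This term is at most $1$ unless $r<1$, which we now assume. Put
$$h=\delta^{-s},\qquad a=\frac{1-h^{-r}}r .$$
Since $r/2\le s\le r$,
$$\tfrac14\min\{rL,1/r\}\le a\le\min\{rL,1/r\},\qquad a\le\ln h\le h/e .\tag{8}$$
We use the classical chord argument for ratios of power means (cf. [14]). Let $Y_i=X_i^{-s}\in[1,h]$. The function $Y(h^r-Y^r)$ is concave and vanishes at $h$, so on $[1,h]$ it is at least $(h^r-1)(1-Y/h)$. Averaging over the machines gives
$$\frac1m\sum_iX_i^{-r}=\frac1m\sum_iY_i^\alpha\le h^r\big(D-ra(1-D/h)\big).$$
The equal split therefore satisfies
$$\frac{M_s(X)}{M_r(X)}\le\frac hD\exp\Big(-\frac aD+\frac ah\Big)\le\frac{h}{ea}\,e^{a/h}\le\frac ha .$$
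By (8), this is the required bound.

*The term $\ell^2$, where $\ell=\min\{\alpha,L\}$.* This term is bounded unless $\alpha\ge2$ and $L\ge25$, which we now assume. Then $s\ge1/2$ and $2b\le e^{-\ell/2}/2$. By (3), it suffices to show that $U_i/U_i^*=\Omega(\delta^s\ell^2)$ for every machine.

If $X_i>b/2$, then
$$U_i/U_i^*\ge X_i^s/2\ge\delta^se^{\sqrt L/2}/4=\Omega(\delta^sL^2).$$

If $X_i\le b/2$, let $I=\int_{2b}^{1/2}dv/F(v)$. Since $D\ge J$, the Cauchy–Schwarz inequality gives
$$ID\ge s\Big(\int_{2b}^{1/2}v^{-1+1/(2\alpha)}dv\Big)^2\ge\frac{\ell^2}{32}.$$
For the last step, restrict the integral to $[e^{-\ell/2}/2,\,1/2]$, where $v^{1/(2\alpha)}\ge1/2$. Lemma 2(b) gives $U_i\ge\frac12X_i^{1-s}(\delta I)^s$. Since $D\ge1$,
$$\frac{U_i}{U_i^*}\ge\frac{\delta^s(ID)^s}2\ge\frac{\delta^s\ell^{2-2/\alpha}}{64}=\Omega(\delta^s\ell^2),$$
where we used $\ell^{1/\alpha}\le e^{1/e}$. All the constants are absolute. ∎

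### 6.6 Proof of Lemma 5

Initially, every machine is *slow* and has reward $\delta$. For $j=m,m-1,\dots,k+1$, promotion $j$ takes place when $\lfloor\tau_jT\rfloor$ rounds remain. It selects a slow machine with the largest cumulative reward, labels it $j$, and gives it reward $1$ on all remaining rounds. This produces the stated values of $X$.

Consider the average cumulative reward of the slow machines. A promotion cannot increase it. A round with $n$ slow machines increases it by at most $\delta/n$, whatever the policy knows. On such a round, promotions $n+1,\dots,m$ have occurred, and
$$\frac mn=1+\sum_{j=n+1}^mw_j .$$
Summing over the rounds and multiplying by $m/T$ proves the claim. ∎

### 6.7 Proof of Theorem 2

A constant reward sequence shows that $\rho^*\ge1$. We apply Lemma 5 and let $T\to\infty$, so rounding can be ignored and $X_j\ge\tau_j$ for $j>k$.

**A general bound.** Let $m\delta^s\le k<m$, and choose
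$$\tau_j=\Big(\frac{\delta^s}{kw_j}\Big)^{1-\gamma}.$$
These numbers increase with $j$, and $\tau_m\le1$. Put $Z=\sum_{j>k}w_j\tau_j$. Since $\tau_j^{1+s}=\delta^s/(kw_j)$, we have $\tau_j^{-s}=k\delta^{-s}w_j\tau_j$. Therefore
$$D\le\frac km\,\delta^{-s}(1+Z).$$
Jensen's inequality on the $k$ slow machines, together with Lemma 5, gives
$$M_r(U)\le(m/k)^{1/r}\,\delta\,(1+Z).$$
Dividing $D^{-1/s}$ by this bound, we obtain
$$\rho^*\ge\frac mk(1+Z)^{-1/\gamma},\qquad Z=S\Big(\frac{m\delta^s}k\Big)^{1-\gamma},\tag{9}$$
where
$$S=m^{\gamma-1}\sum_{j>k}w_j^\gamma\le\frac1m\sum_{j=k}^{m-1}\Big(\frac mj\Big)^{2\gamma}\le\bar S:=\min\{2\alpha-1,\,1+L\}.$$
The first bound in the minimum is $\int_0^1v^{-2\gamma}dv$. The second follows from $2\gamma\le1$ and $m/k\le1/\delta$. The bound (9), with $\bar S$ in place of $S$, also holds trivially for $k\ge m$.

**Part (a).** Let $\alpha<\infty$, and let $k$ attain the maximum in (1). We claim that $k\ge m\delta^s$. Otherwise, $k<m$ and $m\delta^s/(k+1)>1/2>\gamma^{1+s}$. Since $\psi$ strictly decreases beyond $\gamma^{1+s}$, the choice $k+1$ would then be better. So (9) applies and gives $\rho^*\ge\Phi$.

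For $\alpha=\infty$, take $k=\lceil m\delta\rceil$. Then (9) gives $\rho^*\ge(\sqrt{k/m}+(1+L)\sqrt\delta)^{-2}$, and $\sqrt{k/m}\le m^{-1/2}+\sqrt\delta$.

**Part (b).** *Case I: $\alpha\ge3/2$.* Take $k=\lceil m\delta^s\bar S^2\rceil$. Then $\bar S(m\delta^s/k)^{1-\gamma}\le\bar S^{2\gamma-1}\le1$, and $1/\gamma\le4$. Also, $\bar S^2\le5\Lambda$. Thus (9) gives
$$\frac1{\rho^*}\le\frac{16k}{m}\le16\Big(\frac1m+5\delta^s\Lambda\Big)\le\frac{96}{\Psi}.$$

*Case II: $\alpha<3/2$.* Here the promoted machines also matter to the policy's welfare. With $h$ and $a$ as in (8), take
$$k=\lceil ma/h\rceil,\qquad\varepsilon=k/m,\qquad\tau_j=(j/m)^2 .$$
Then $1\le k\le\lceil m/e\rceil\le2m/3$ and $\sum_{j>k}w_j\tau_j\le2$. By Lemma 5, the average of $U_i$ over the slow machines is at most $3\delta$. Since $\sum_iU_i\le m$, the average over the other machines is at most $3$.

Put $D'=\varepsilon h+1-\varepsilon$. Jensen's inequality on each group gives
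$$\frac1m\sum_iU_i^{-r}\ge3^{-r}(\varepsilon h^\alpha+1-\varepsilon)=(h/3)^r\big(D'-(1-\varepsilon)ra\big)\ge(h/3)^r(1-r)D',$$
where we used $D'\ge\varepsilon h\ge a$. For the benchmark,
$$D\le\varepsilon h+\int_\varepsilon^1v^{-2s}dv\le\varepsilon h+\frac{1-\varepsilon}{1-2s}\le\frac{D'}{1-2s}.$$
Since $r<1/2$ and $s<1/3$, these two bounds yield
$$\rho^*\ge\frac h{3D'}(1-r)^{1/r}(1-2s)^{1/s}\ge\frac{h}{324\,D'} .$$
Finally, (8) gives $D'/h\le1/m+(1+a)\delta^s\le2/\Psi$.

**Part (c).** Use the adversary of Lemma 5 with $k=1$ and all $\tau_j=1-\varepsilon$. During the first $\varepsilon T$ rounds, all rewards equal $\delta$. Afterwards, the reward vector is $\xi=(\delta,1,\dots,1)$, where machine $1$ earned the least in the first phase.

The first phase contributes $\delta\varepsilon$ to the average of $U$, and at most $\delta\varepsilon$ to $U_1$. Hence
$$\frac1m\sum_i\frac{U_i}{\xi_i}\le\delta\varepsilon+\frac{\varepsilon(1-\delta)}m+(1-\varepsilon)=1-\varepsilon(1-\delta)\Big(1-\frac1m\Big).$$
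By Lemma 1 and homogeneity, $M_r(U)$ is at most $M_s(\xi)$ times this quantity.

On the other hand, $X_1=\delta$ and $X_j=1-\varepsilon(1-\delta)$ for $j>1$. Differentiating $M_s$ gives
$$M_s(X)=M_s(\xi)\Big[1-\varepsilon(1-\delta)\Big(1-\frac{\delta^{-s}}{\delta^{-s}+m-1}\Big)+O(\varepsilon^2)\Big].$$
Since $\delta^{-s}/(\delta^{-s}+m-1)>1/m$, a small enough $\varepsilon$ makes $M_s(X)/M_r(U)$ exceed $1$ by an amount that is independent of the policy. ∎
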